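# The Cost of Guaranteed Descent: Lower Bounds for Data-Independent Duality Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

Finsler gradient descent trains a neural network without a tuned step size: a family of norms, fixed before the data are seen, certifies every step. We ask how much a better family of norms could achieve. Our lower bounds apply to every *safe* rule, meaning one that computes the next weights from the current weights, error and gradient, and never increases the error on any data set with entries in $[-1,1]$.

First, Flynn's bound of $O(f(w(0))/\epsilon^2)$ iterations for reaching an $\epsilon$-small gradient in his local norm is optimal among safe rules. This holds already for a tanh network with four weights, one of them large, and five examples. Euclidean gradient descent with a constant step size solves the same problem in logarithmically many iterations.

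Second, take any bias-free tanh architecture of depth $K\ge2$ whose first hidden layer is narrower than all other layers, and any $B\ge 2$. We construct data and initial weights in $[0,B]$ for which safe rules need $\Omega(B^{2(K-1)})$ iterations to remove a fifth of the error. This is sharp up to a polynomial in the number of weights, while Euclidean gradient descent removes 99% of the error in polynomially many iterations.

## 1 Introduction

Several approaches to neural network training try to replace the tuning of step sizes by an analysis of the architecture [2, 3, 6, 7, 12]. Flynn [6] does this with a Finsler structure, which assigns a norm to each point of the weight space. His structure uses only the architecture and bounds on the activation and the data. It guarantees descent at every iteration, and it gives a gradient of local norm at most $\epsilon$ within $O(f(w(0))/\epsilon^2)$ iterations. However, the step size in the first layer shrinks with the squared product of the norms of the later layers. Since the general theory in [6] permits many other structures, one might hope that a better choice would improve the exponent of $\epsilon$ or remove this product.

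We show that neither is possible in the worst case if the structure is independent of the data. A bound on individual steps would not prove this, because a different metric could steer the weights to a region where long steps are allowed. We therefore bound whole trajectories in function space. A rule that guarantees descent must protect examples that might be present, and this limits how quickly the output can change at every input. We then construct tanh problems in which every route to a small error must carry a sharp transition of the network across a region that contains no data. Euclidean gradient descent crosses this region quickly, and a rule with guaranteed descent cannot. Proofs are collected in the appendix.

## 2 Safe Update Rules

Let $W=\mathbb R^P$ and $Y=[-1,1]^{n_{\rm in}}$. Consider a model $x:W\times Y\to[-1,1]^{n_{\rm out}}$ that is twice continuously differentiable in $w$ and satisfies $x(w;0)=0$. We write $|\cdot|$ for the Euclidean norm. A *data set* $S$ is a list of $m$ pairs $(y_i,t_i)\in Y\times[-1,1]^{n_{\rm out}}$, and its error is

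$$f_S(w)=\frac1m\sum_{i=1}^m|x(w;y_i)-t_i|^2. \tag{1}$$

We call the example $(0,0)$ a *blank*. Blanks contribute nothing to the sum. When $S$ is understood we write $f$ for $f_S$.

**Definition 2.1.** Fix $m$. A map $U$ is a *safe rule* if

$$f_S\big(U(w,f_S(w),f_S'(w))\big)\le f_S(w)$$

for every $w\in W$ and every data set $S$ of size $m$. A *safe method* is an iteration $w(n+1)=U_n(w(n),f(w(n)),f'(w(n)))$ in which each $U_n$ is a safe rule.

A safe rule need not be continuous or computable, and only the endpoint of its step is constrained.

We recall the method of [6]. It uses a continuous family of norms $\|\cdot\|_w$, whose dual norms are denoted in the same way, and a constant $L>0$. A duality structure assigns to each $w$ and each linear functional $\ell$ a vector $\rho(\ell)_w$ of unit norm on which $\ell$ takes the value $\|\ell\|_w$. With $\Delta=\rho(f'(w))_w$, the smoothness assumption is

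$$|f''(w-\lambda\Delta)[\Delta,\Delta]|\le L\|\Delta\|^2_{w-\lambda\Delta}\qquad(w\in W,\ \lambda\ge0). \tag{2}$$

The next iterate is $w-\alpha\Delta$, where $\alpha$ minimizes

$$-\alpha\|f'(w)\|_w+L\int_0^\alpha\!\!\int_0^s\|\Delta\|^2_{w-\lambda\Delta}\,d\lambda\,ds. \tag{3}$$

If there is no minimizer, we leave $w$ unchanged.

**Proposition 2.2.** *If one choice of norms, duality structure and $L$ satisfies (2) for all data sets of size $m$, then Finsler gradient descent is a safe method.*

The exponential growth condition of [6] is not needed here, so our bounds hold for every value of its parameter $\eta$.

We measure a step by the largest change that it causes in the output:

$$d_n=\sup_{y\in Y}|x(w(n+1);y)-x(w(n);y)|.$$

**Theorem 2.3.** *If a fraction $\beta>0$ of the examples are blanks, then every safe method satisfies $\beta d_n^2\le f(w(n))-f(w(n+1))$. Consequently, for every $N$,*

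$$\sum_{n<N}d_n\le\sqrt{Nf(w(0))/\beta}. \tag{4}$$

Bounds on the change of the network function are used in [2, 3] as a means of obtaining descent. Theorem 2.3 says that such a bound is also necessary, uniformly over the inputs. Its proof is an indistinguishability argument in the tradition of [13].

## 3 Application to Neural Networks

We use the networks of [6] with the activation $\tanh$. The widths are $n_0,\dots,n_K$, the weights are matrices $w_k\in\mathbb R^{n_k\times n_{k-1}}$, and

$$x^0=y,\qquad x^k=\tanh(w_kx^{k-1}),\qquad x(w;y)=x^K.$$

Let $\|w_k\|_\infty$ be the largest absolute row sum of $w_k$. The local norm of a derivative in [6] is

$$\|f'(w)\|_w=\max_k\frac1{p_k(w)}\sum_i\max_j\Big|\frac{\partial f}{\partial w_{k,i,j}}(w)\Big|, \tag{5}$$

where $p_k\ge1$ depends on the norms of the later layers. When $K=2$ and $n_2=2$, the coefficient $p_2$ is constant and $p_1$ is within constant factors of $1+\|w_2\|_\infty$. We keep (5) as the measure of success, whichever rule generates the steps. Throughout, $c$ and $C$ denote positive absolute constants.

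We begin with one hidden layer.

**Example 3.1.** Let $(n_0,n_1,n_2)=(2,1,2)$ and write $w=(a,b,u,v)$. On the input $(z,s)$ the output is

$$\big(\tanh(uh),\ \tanh(vh)\big),\qquad h=\tanh(az+bs).$$

Given $M\ge1$ and $\theta>0$, take the five inputs

$$(\tfrac12,0),\quad(1,0),\quad(1,1),\quad(\tfrac1M,0),\quad(0,0).$$

The targets are the outputs of $w^*=(1,0,1,M)$, and the starting point is $w(0)=(1,\theta,1,M)$.

**Theorem 3.2.** *There is a $c>0$ with the following property. Let $0<F\le c$ and $0<\epsilon\le c\sqrt F$. The parameters of Example 3.1 can be chosen, with $M$ of order $\sqrt F/\epsilon$, so that $f(w(0))\le F$ and every safe method satisfies*

$$\|f'(w(n))\|_{w(n)}>\epsilon\qquad\text{for all } n\le cF/\epsilon^2.$$

This matches Proposition 3.4 of [6] up to a constant. It can be compared with the $\epsilon^{-2}$ oracle lower bound in high dimension [4], and with its recent extension, up to logarithms, to fixed dimension at least six [5]. Those results cover more algorithms, but they concern general smooth functions, and their instances are hard for gradient descent too. Here the function is the error of a small tanh network, and gradient descent finds it easy.

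We now turn to deep networks, where depth takes the place of the large weight.

**Example 3.3.** Let $K\ge2$ and $B\ge2$. Suppose that $r:=n_1$ satisfies $r<n_k$ for all $k\ne1$, including $k=0$ and $k=K$. With $P$ the number of weights, put

$$M=B^{K-1},\qquad\delta=\frac1{4M},\qquad H=6400K^4P^{3/2},\qquad\theta=\frac{10^{-4}}{KH}.$$

We use only the first $r+1$ input coordinates, written $(z,s)\in\mathbb R^r\times\mathbb R$, and set the others to zero.

1. The reference network $w^*$ contains $r$ chains of high gain: for $j\le r$, set $w^*_{1,j,j}=1$ and $w^*_{k,j,j}=B$ for $k\ge2$. It also contains one chain of low gain: $w^*_{2,r+1,1}=1/(10K)$ and $w^*_{k,r+1,r+1}=1$ for $k\ge3$. All other weights are zero.

2. The starting point $w(0)$ equals $w^*$, except that $w_{1,1,r+1}(0)=\theta$.

3. Let $\pi_0$ be the uniform distribution on $[-\delta,\delta]^r\times\{0\}$, and let $\pi_1$ be the uniform distribution on $[\frac34,1]^r\times[-1,1]$. Define
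$$E_i(w)=\int|x(w;y)-x(w^*;y)|^2\,d\pi_i(y),\qquad E=E_1(w(0)).$$

4. One third of the inputs lie in the support of $\pi_0$, one third lie in the support of $\pi_1$, and one third are zero. All targets are outputs of $w^*$. Thus $f=(\hat E_0+\hat E_1)/3$, where $\hat E_i$ is the sample version of $E_i$. The inputs are chosen so that
$$|\hat E_i(w)-E_i(w)|\le E/100\qquad\text{for all }w\in W,\ i=0,1. \tag{6}$$

**Proposition 3.4.** *A data set satisfying (6) exists with $m\le P^C$. For any such data set,*

$$\frac{\theta^2}{6000K^2}\le f(w(0))\le\frac{\theta^2}{8}.$$

Since the first layer is narrower than the input, the network is constant along some direction in the input space. The examples from $\pi_1$ require this direction to turn. The examples from $\pi_0$ keep the network sharp near the origin, so that even a slight turn changes the output substantially somewhere in $Y$.

**Proposition 3.5.** *Run any safe method on Example 3.3. For each $n$ there is a unique $\kappa_n\in\mathbb R^r$ such that $w_1(n)$ annihilates $(\kappa_n,1)$. If $\|\kappa_n\|_\infty\le1$, then*

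$$|\kappa_{n+1}-\kappa_n|\le20\,d_n/M.$$

Together with (4), this gives the lower bound for deep networks.

**Theorem 3.6.** *In Example 3.3 all initial weights lie in $[0,B]$, the minimum error is zero, and every safe method satisfies*

$$f(w(n))>\tfrac45f(w(0))\qquad\text{for all } n\le B^{2(K-1)}/160000.$$

At this starting point, the coefficient $p_1^2$ of [6] has order $n_KB^{2(K-1)}$. The squared product of layer norms therefore appears in the running time of every safe method, whatever it does to the later layers along the way.

Exponential lower bounds of other kinds are known. Jarre [10] bounds the number of segments in any piecewise linear descent path for a particular polynomial. Shamir [14] treats gradient descent on deep linear chains. Soleymani et al. [15] combine the Lipschitz constants of normalized networks with oracle bounds for general Lipschitz functions. In each case the difficulty applies to ordinary gradient descent, whereas the difficulty in Theorem 3.6 comes from the guarantee of descent.

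## 4 Comparison with Euclidean Gradient Descent

The experiments in [6] compare Finsler gradient descent with the iteration

$$w(n+1)=w(n)-\alpha\nabla f(w(n)) \tag{7}$$

and find only a moderate difference in speed. On our examples the difference is exponential.

**Proposition 4.1.** *If the constant $c$ in Theorem 3.2 is small enough, then on the problem constructed there, iteration (7) with an absolute constant step size reaches $\|f'(w(n))\|_{w(n)}\le\epsilon$ within $C\log(F/\epsilon^2)$ iterations.*

**Proposition 4.2.** *In Example 3.3, iteration (7) with $\alpha=1/(4H^2)$ reaches $f(w(n))\le f(w(0))/100$ within $CK^{10}P^3$ iterations. A safe method reaches the same error within $CK^{10}P^3B^{2(K-1)}$ iterations.*

The second statement shows that Theorem 3.6 is sharp up to a polynomial in $P$. For instance, take $B=2$ and widths $2,1,2,\dots,2$. Gradient descent then needs a number of iterations polynomial in $K$, while the best safe method needs $4^K$ up to polynomial factors.

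## 5 Discussion

Among safe methods, neither the exponent of $\epsilon$ in [6] nor its squared product of layer norms can be improved in the worst case. In particular, no data-independent Finsler structure is always within a polynomial factor of tuned gradient descent.

Definition 2.1 does not cover line searches that evaluate the error at trial points, methods whose guarantee relies on past gradients, or metrics built from the training inputs. Such information can matter: by Lemma A.2 below, knowing where the inputs of Example 3.3 lie is enough to certify an inverse-polynomial step size near $w^*$, for any targets.

Our starting points are constructed, and the deep example uses a narrow first layer and some exponentially small inputs. We do not know whether a similar separation occurs from standard random initializations.

## Appendix: Proofs

### Safe rules

**Proof of Proposition 2.2.** The update depends on the data only through $f'(w)$. Expression (3) is strictly convex in $\alpha$, zero at $\alpha=0$, and positive for $\alpha<0$. A minimizer is therefore unique and nonnegative, and the minimum is at most zero. By (2) and Taylor's formula, (3) bounds $f(w-\alpha\Delta)-f(w)$ from above for $\alpha\ge0$. ∎

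**Proof of Theorem 2.3.** Fix $n$ and $y\in Y$. Form $S'$ from $S$ by replacing every blank with $(y,x(w(n);y))$. This is a data set of size $m$, and

$$f_{S'}(w)=f_S(w)+\beta\,|x(w;y)-x(w(n);y)|^2.$$

The two errors have the same value and derivative at $w(n)$, so $U_n$ returns $w(n+1)$ for both. Safety on $S'$ gives

$$f_S(w(n+1))+\beta\,|x(w(n+1);y)-x(w(n);y)|^2\le f_S(w(n)).$$

Take the supremum over $y$. Summing over $n$ and applying Cauchy–Schwarz gives (4). ∎

### One hidden layer

In Example 3.1 put $\nu=v/M$ and $\omega=(a,b,u,\nu)$, so that $\omega^*=(1,0,1,1)$. Write $\bar f(\omega)=f(w)$.

**Lemma A.1.** *There are absolute constants $f_0,\mu,\Lambda>0$ and $0<R_0\le1/10$ such that, for all $M\ge1$:*

*(i) if $a\ge0$ and $f(w)\le f_0$, then $|\omega-\omega^*|^2\le Cf(w)$;*

*(ii) if $|\omega-\omega^*|\le R_0$, then the eigenvalues of $\nabla^2\bar f(\omega)$ lie in $[\mu,\Lambda]$.*

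*Proof.* Apply $\operatorname{artanh}$ to the first output on the first three inputs, and to the second output on the fourth input. The results are

$$o_1=u\tanh\tfrac a2,\quad o_2=u\tanh a,\quad o_3=u\tanh(a+b),\quad o_4=\nu M\tanh\tfrac aM.$$

At $\omega^*$ all four lie in $[0.4,1]$. If $f(w)$ is small, each is within $C\sqrt{f(w)}$ of its value at $\omega^*$. For $a\ge0$ we recover the weights successively from

$$\tanh^2\tfrac a2=\frac{2o_1}{o_2}-1,\quad u=\frac{o_2}{\tanh a},\quad b=\operatorname{artanh}\frac{o_3}u-a,\quad\nu=\frac{o_4}{M\tanh(a/M)}.$$

These formulas are Lipschitz on a fixed neighborhood of the values at $\omega^*$, uniformly in $M$. This proves (i).

On $|\omega-\omega^*|\le1/10$, all outputs on the five inputs have $\omega$-derivatives of orders up to three bounded uniformly in $M$. This is immediate for the first output and for the blank. For the second output on the fourth input, it follows from the corresponding bounds on $M\tanh(a/M)$. On the first three inputs, the second output is $\tanh(M\nu h)$ with $\nu h\ge1/3$, so its derivatives are $O(M^3e^{-2M/3})$.

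Since $\bar f(\omega^*)=0$, part (i) bounds the Hessian at $\omega^*$ from below. The derivative bounds now give (ii) on a smaller ball. ∎

**Proof of Theorem 3.2.** Choose $\theta=\sqrt{2F/\Lambda}$. For small $F$, Lemma A.1(ii) gives $f(w(0))\le F$.

Replacing $w$ by $-w$ changes neither the network function nor the quantity (5). In the analysis we may therefore take $a\ge0$ at each iterate. The error never increases, so for small $F$ Lemma A.1(i) puts every $\omega(n)$ within $R_0$ of $\omega^*$.

Let $\kappa_n=b(n)/a(n)$, so that $\kappa_0=\theta$ and $|\kappa_n|\le1/9$. On the input $(-\kappa_n,1)$ the output of $w(n)$ is zero. The second output of $w(n+1)$ on this input is

$$\tanh\Big(v(n+1)\tanh\big(a(n+1)(\kappa_{n+1}-\kappa_n)\big)\Big).$$

Its modulus is at most $d_n$, and Theorem 2.3 gives $d_n\le\sqrt{5F}\le1/2$. We also have $v(n+1)\ge M/2$ and $a(n+1)\ge1/2$. Using $\operatorname{artanh}t\le2t$ on $[0,\frac12]$ and $\tanh t\ge t/2$ on $[0,1]$, we obtain

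$$|\kappa_{n+1}-\kappa_n|\le16\,d_n/M.$$

By (4), $|\kappa_n-\theta|\le16\sqrt{5nF}/M$. This is at most $\theta/2$ for $n\le c_1M^2$, where $c_1$ is absolute.

For these $n$ we have $b(n)\ge\theta/4$, and strong convexity gives $|\nabla\bar f(\omega(n))|\ge\mu\theta/4$. Now $p_1\le CM$, $p_2\le C$ and $\partial f/\partial v=M^{-1}\partial\bar f/\partial\nu$. Hence

$$\|f'(w(n))\|_{w(n)}\ge c_2\theta/M$$

for an absolute $c_2>0$. Choose $M=c_2\theta/(2\epsilon)$, which exceeds any prescribed constant when $\epsilon/\sqrt F$ is small enough. The local norm is then at least $2\epsilon$ for all $n\le c_1M^2$, and $M^2$ is a constant multiple of $F/\epsilon^2$. ∎

**Proof of Proposition 4.1.** Take $\alpha=1/\Lambda$. At iteration $n$ put $e_n=|(a,b,u)-(1,0,1)|$ and $g_n=|\nu-1|$.

In the coordinates $\omega$, iteration (7) uses the step size $\alpha$ for $(a,b,u)$ and $\alpha/M^2$ for $\nu$. Within the ball of Lemma A.1(ii), $\nabla\bar f(\omega)$ is an average of Hessians applied to $\omega-\omega^*$. Therefore

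$$e_{n+1}\le(1-\mu/\Lambda)e_n+g_n,\qquad g_{n+1}\le g_n+M^{-2}(e_n+g_n).$$

We have $e_0=\theta$ and $g_0=0$. If $2\theta\le R_0$ and $M$ is large, induction shows that for $n\le\sqrt M$,

$$g_n\le\frac{2\theta n}{M^2},\qquad e_n\le\Big(1-\frac\mu\Lambda\Big)^n\theta+\frac{2\Lambda\theta}{\mu M^{3/2}},\qquad e_n+g_n\le2\theta.$$

Take $n=\lceil(3\Lambda/2\mu)\log M\rceil$, which is at most $\sqrt M$ for large $M$. Then $|\omega(n)-\omega^*|\le C\theta M^{-3/2}$. Since $p_1,p_2\ge1$, the quantity (5) is at most $C\theta M^{-3/2}$. For large $M$ this is below $\epsilon=c_2\theta/(2M)$. ∎

### Estimates for the deep example

We now use the notation of Example 3.3. Put $\gamma=1/(20K^2)$ and $R=\gamma/\sqrt P$. Then $H=16\sqrt P/R^2$ and $3\theta\le R/2$.

**Lemma A.2.** *Let $|w-w^*|\le R/2$, and let $y$ lie in the support of $\pi_0$ or $\pi_1$. The first and second derivatives of $x(w;y)$ along any Euclidean unit vector in $W$ have norm at most $H$.*

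*Proof.* Consider complex weights within Euclidean distance $R$ of $w^*$. Every row of the perturbation has absolute sum at most $\gamma$. We show, layer by layer, that no pole of $\tanh$ is met and that all activations have modulus at most 2.

We use two facts. First, $|\tanh\zeta|\le\tan|\zeta|\le|\zeta|+|\zeta|^3$ for $|\zeta|\le1$. Second, $\tanh$ maps the half-plane $\operatorname{Re}\zeta\ge0.7$ into the disc with diameter $[\tanh0.7,\coth0.7]\subset[0.6,1.7]$.

Suppose that $y$ is in the support of $\pi_1$. The preactivations in the first layer have real part at least $0.7$. In later layers, those of the units $j\le r$ have real part at least $0.6B-2\gamma\ge0.7$. Let $\tau_k$ be the largest modulus of a preactivation among the remaining units of layer $k$. Then

$$\tau_2\le\frac1{5K}+2\gamma,\qquad\tau_{k+1}\le\tau_k+\tau_k^3+2\gamma.$$

By induction, $\tau_k\le\frac1{5K}+2K\gamma+K(2K)^{-3}\le\frac1{2K}$.

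Suppose instead that $\|y\|_\infty\le\delta$, and let $\tau_k$ now refer to all units of layer $k$. Then

$$\tau_1\le(1+\gamma)\delta,\qquad\tau_{k+1}\le B(1+\gamma)(1+\tau_k^2)\tau_k.$$

By induction, $\tau_k\le2\delta B^{k-1}=\frac12B^{k-K}$, because the accumulated factors $(1+\gamma)(1+\tau_k^2)$ are at most $\exp(K\gamma+1/3)<2$.

In both cases the output is holomorphic on the complex ball and has norm at most $2\sqrt P$. Cauchy's estimates on discs of radius $R/2$ bound the two derivatives by $4\sqrt P/R$ and $16\sqrt P/R^2$. ∎

The outputs numbered $1$ and $r+1$ of $w^*$ depend only on $z_1$. Denote this pair by $\Phi(z_1)=(\Phi_1(z_1),\Phi_2(z_1))$. For each $j\le r$, output $j$ is $\Phi_1(z_j)$.

**Lemma A.3.** *For $|a|\le1$ we have $\delta\,\Phi_1'(\delta a)\ge1/5$. For $a\in[\frac34,1]$ and $|h|\le3\theta$ we have $\frac1{25K}\le|\Phi'(a)|\le1.01$ and*

$$0.99\,|h|\,|\Phi'(a)|\le|\Phi(a+h)-\Phi(a)|\le1.01\,|h|\,|\Phi'(a)|. \tag{8}$$

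*Proof.* We use the inequality $\operatorname{sech}^2t\ge e^{-t^2}$. On the input $\delta a$, the preactivation in layer $k$ of a high-gain chain has modulus at most $\frac14B^{k-K}$. Hence $\delta\Phi_1'(\delta a)\ge\frac14e^{-1/12}\ge\frac15$.

Let $a\in[\frac34,1]$. Every activation in the high-gain chain is at least $0.6$, and $B\operatorname{sech}^2(0.6B)\le1$ because $\cosh^2t\ge2t$. Thus $0\le\Phi_1'(a)\le1$. In the low-gain chain, the preactivations after the first layer are at most $1/(10K)$, so

$$\frac1{25K}\le\frac{\operatorname{sech}^2(1)\,e^{-1/(100K)}}{10K}\le\Phi_2'(a)\le\frac1{10K}.$$

This gives the bounds on $|\Phi'(a)|$.

Finally, $\Phi(a+h)$ is a pair of outputs on an input with $z_1=a$ and $s=1$, after the weight $w^*_{1,1,r+1}$ is changed to $h$. By Lemma A.2, the error of its linear approximation is at most $Hh^2/2\le1.5\cdot10^{-4}|h|/K$. This is less than $0.01|h||\Phi'(a)|$. ∎

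**Proof of Proposition 3.4.** Put $I=\int s^2|\Phi'(z_1)|^2\,d\pi_1$. Since $E=\int|\Phi(z_1+\theta s)-\Phi(z_1)|^2\,d\pi_1$, Lemma A.3 gives

$$\frac1{1875K^2}\le I\le0.341,\qquad0.99^2\theta^2I\le E\le1.01^2\theta^2I. \tag{9}$$

In particular, $P^{-C}\le E\le0.35\theta^2$.

We use two published results.

- The functions computed at one output of a logistic network with $O(P)$ parameters and units have pseudo-dimension $O(P^4)$ ([11]; see [1, Chapter 14]). This also covers tanh networks, since $\tanh t=2/(1+e^{-2t})-1$.
- Let a class of $[-1,1]$-valued functions have pseudo-dimension $D$, let the targets lie in $[-1,1]$, and let $0<\tau,p\le1/2$. Then $O(\tau^{-2}(D\log(1/\tau)+\log(1/p)))$ independent examples suffice for every mean squared error in the class to be within $\tau$ of its expectation, with probability at least $1-p$ [9].

Apply these to each output coordinate and each $\pi_i$, with $\tau=E/(100n_K)$ and $p=1/(4n_K)$. A union bound gives (6) with positive probability for some $m\le P^C$.

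The networks $w(0)$ and $w^*$ agree when $s=0$, so $\hat E_0(w(0))=0$. Therefore

$$0.99E\le3f(w(0))\le1.01E, \tag{10}$$

and the stated bounds follow from (9). ∎

### The lower bound for deep networks

Fix a safe method, and write $x_n=x(w(n);\cdot)$ and $x^*=x(w^*;\cdot)$. Theorem 2.3 with $\beta=1/3$, together with (6) and (10), gives

$$\sum_nd_n^2\le\theta^2,\qquad E_0(w(n))\le1.02E\le\theta^2\quad\text{for all }n. \tag{11}$$

**Proof of Proposition 3.5.** We first show that $x_n$ varies rapidly near the origin in every direction of $\mathbb R^r$. Let $\xi\in\mathbb R^r$ satisfy $\|\xi\|_1=1$, so that $|\xi|\ge r^{-1/2}\ge30\theta$. The points $z\in[-1,1]^r$ with $z+\xi\in[-1,1]^r$ make up a fraction $\prod_j(1-|\xi_j|/2)\ge1/2$ of the cube.

Put $e(z)=(x_n-x^*)(\delta z,0)$. By (11), one of these points satisfies $|e(z)|^2+|e(z+\xi)|^2\le4\theta^2$, and hence $|e(z)|+|e(z+\xi)|\le3\theta$. By Lemma A.3, the corresponding outputs of $w^*$ differ by at least $|\xi|/5$. Thus, for this $z$,

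$$|x_n(\delta(z+\xi),0)-x_n(\delta z,0)|\ge|\xi|/5-3\theta\ge|\xi|/10. \tag{12}$$

In particular, $w_1(n)$ does not annihilate $(\xi,0)$. Its first $r$ columns are therefore independent, so $\kappa_n$ exists and is unique.

Now suppose that $\|\kappa_n\|_\infty\le1$ and $\kappa_{n+1}\ne\kappa_n$. Write $\kappa_{n+1}-\kappa_n=\lambda\xi$ with $\lambda>0$ and $\|\xi\|_1=1$, and choose $z$ as in (12). Put

$$J=\Big\lceil\frac{2\delta}\lambda\Big\rceil,\qquad\tau=\frac\delta{J\lambda}\le\frac12,\qquad y^j=\Big(\delta\big(z+\tfrac jJ\xi\big),0\Big)\quad(0\le j\le J).$$

For $j<J$, the line through $y^j$ along which $x_{n+1}$ is constant meets the line through $y^{j+1}$ along which $x_n$ is constant. They meet at

$$q^j=y^j+\tau(\kappa_{n+1},1)=y^{j+1}+\tau(\kappa_n,1).$$

The second expression shows that $\|q^j\|_\infty\le\delta+1/2$, so $q^j\in Y$. Since $x_n(y^{j+1})=x_n(q^j)$ and $x_{n+1}(q^j)=x_{n+1}(y^j)$,

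$$|x_n(y^{j+1})-x_n(y^j)|\le|x_n(q^j)-x_{n+1}(q^j)|+|x_{n+1}(y^j)-x_n(y^j)|\le2d_n.$$

Summing over $j$ and using (12) gives $|\xi|\le20Jd_n$. Because $d_n\le\theta\le|\xi|/30$, this forces $J\ge2$, and so $J\le4\delta/\lambda$. Therefore

$$|\kappa_{n+1}-\kappa_n|=\lambda|\xi|\le80\,\delta d_n=20\,d_n/M.\qquad∎$$

**Proof of Theorem 3.6.** The claims about the initial weights and the minimum error hold by construction.

We have $\kappa_0=(-\theta,0,\dots,0)$. By induction, Proposition 3.5 and (11) give

$$|\kappa_n-\kappa_0|\le20\sqrt n\,\theta/M\le\theta/20\qquad\text{for }n\le M^2/160000.$$

At each stage this bound also supplies the hypothesis $\|\kappa_n\|_\infty\le1$. Fix such an $n$ and write $\kappa=\kappa_n$. Its first coordinate satisfies $0.95\theta\le|\kappa^{(1)}|\le1.05\theta$.

Consider the map $T(z,s)=(z-2s\kappa,-s)$. It is a volume-preserving involution. It moves points parallel to $(\kappa,1)$, so $x_n\circ T=x_n$. Let $A$ be the set of points $y$ such that both $y$ and $Ty$ lie in the support of $\pi_1$. Then $T(A)=A$, and

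$$1-\pi_1(A)\le8\|\kappa\|_1\le9\theta\sqrt r.$$

The integrand defining $I$ is at most $1.03$. The complement of $A$ therefore contributes at most $10\theta\sqrt r\le I/100$ to $I$, by (9) and the choice of $\theta$.

Pairing $y$ with $Ty$ and using (8), we obtain

$$
\begin{aligned}
E_1(w(n))&\ge\frac12\int_A\big(|x_n(y)-x^*(y)|^2+|x_n(y)-x^*(Ty)|^2\big)\,d\pi_1\\
&\ge\frac14\int_A|x^*(y)-x^*(Ty)|^2\,d\pi_1\\
&\ge\frac14\int_A|\Phi(z_1)-\Phi(z_1-2s\kappa^{(1)})|^2\,d\pi_1\\
&\ge0.99^3(0.95\theta)^2I\ \ge\ 0.85E.
\end{aligned}
$$

By (6), $3f(w(n))\ge0.84E$. By (10), $f(w(n))/f(w(0))\ge0.84/1.01>4/5$. ∎

### The upper bounds for deep networks

**Proof of Proposition 4.2.** We analyze (7) for any $0<\alpha\le1/(4H^2)$, using the standard distance argument for weakly quasi-convex functions (see [8]).

Suppose that $|w-w^*|\le\theta$ and $f(w)>f(w(0))/100$. Proposition 3.4 gives $\sqrt{f(w)}\ge\theta/(775K)\ge H\theta^2$. Each residual $e_i(w)=x(w;y_i)-t_i$ vanishes at $w^*$, so Lemma A.2 gives

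$$|e_i'(w)[w-w^*]-e_i(w)|\le H\theta^2/2.$$

It follows that

$$\langle\nabla f(w),w-w^*\rangle\ge2f(w)-H\theta^2\sqrt{f(w)}\ge f(w).$$

Lemma A.2 also gives $|\nabla f(w)|^2\le4H^2f(w)$. Hence

$$|w-\alpha\nabla f(w)-w^*|^2\le|w-w^*|^2-\alpha f(w).$$

The iterates therefore remain within $\theta$ of $w^*$ until the error is at most $f(w(0))/100$. This happens within

$$\frac{100\,\theta^2}{\alpha f(w(0))}\le\frac{6\cdot10^5K^2}{\alpha} \tag{13}$$

iterations. Taking $\alpha=1/(4H^2)$ proves the first statement.

For the second statement, put $\bar B=(1+\gamma)B$ and consider the convex set

$$\mathcal C=\{w:\|w_k\|_\infty\le\bar B\text{ for }k\ge2\}.$$

It contains the ball of radius $\theta$ about $w^*$. Fix $w\in\mathcal C$, any input in $Y$, and a Euclidean unit direction in $W$. Let $a_k$ and $b_k$ be the maximum norms of the first and second directional derivatives of the preactivations in layer $k$. Then $a_1\le\sqrt P$, $b_1=0$, and

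$$a_k\le\bar Ba_{k-1}+\sqrt P,\qquad b_k\le\bar B(b_{k-1}+a_{k-1}^2)+2\sqrt P\,a_{k-1}.$$

These recursions give $a_k\le2\sqrt P\bar B^{k-1}$ and $b_k\le6P\bar B^{2(k-1)}$. For every data set, the Hessian of the error on $\mathcal C$ thus has norm at most

$$2n_K\big(a_K^2+2(b_K+a_K^2)\big)\le60P^2M^2\le4H^2M^2.$$

Consider the rule that takes the step (7) with $\alpha=1/(4H^2M^2)$ when both endpoints lie in $\mathcal C$, and otherwise leaves $w$ unchanged. By Taylor's formula this rule is safe. On Example 3.3 it agrees with (7) until the error is at most $f(w(0))/100$, so (13) gives the bound $CK^{10}P^3M^2$. ∎
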